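# Une preuve directe de la difficulté de l'ordonnancement par fenêtres de temps

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous donnons une preuve courte de la NP-complétude de la coloration pondérée des graphes bipartis, avec degré au plus 4 et poids 1, 2 et 4. La même méthode s'applique aux arêtes des graphes bipartis cubiques.

# A direct proof of the hardness of time slot scheduling

**Abstract.** In time slot scheduling, the nodes of a weighted graph are partitioned into stable sets, and each set costs the weight of its heaviest node. Demange, de Werra, Monnot and Paschos proved that the decision problem is strongly NP-complete for bipartite graphs, for line-graphs of bipartite graphs and for split graphs. Their first two proofs rest on hardness theorems for precoloring extension. We replace both by short direct reductions from the 2-coloring of 3-uniform hypergraphs. The bipartite construction has one prism per element and one node per triple, with degrees at most 4 and weights 1, 2 and 4. The edge construction covers simple $k$-regular bipartite graphs for every fixed $k\ge3$. For split graphs we recall the original argument, which is already direct.

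**Keywords:** Weighted coloring; Chromatic scheduling; Bipartite graphs; Edge coloring; NP-completeness.

## 1 Introduction

Let $G=(V,E,w)$ be a graph whose nodes are jobs with positive integer durations $w(v)$, and whose edges join jobs that cannot run together. A schedule is a coloring $\mathcal S=(S_1,\dots,S_p)$ of $G$, that is, a partition of $V$ into any number of nonempty stable sets. Each set occupies a slot as long as its longest job, so the schedule costs

$$C(\mathcal S)=\sum_{i=1}^p w(S_i),\qquad w(S_i)=\max\{w(v):v\in S_i\}.\tag{1}$$

We write $\mathrm{opt}(G)$ for the least cost. The problem $\mathrm{TSS}(G,q)$ asks whether $\mathrm{opt}(G)\le q$. It belongs to NP, so only hardness needs proof.

The main result of Demange et al. ([4]) is that TSS is strongly NP-complete for bipartite graphs (their Proposition 6), with companion statements for split graphs (Proposition 13) and for line-graphs of regular bipartite graphs of degree at least 3 (Propositions 14 and 15). After an elementary lemma, we prove all of these, together with the bounds on the standard approximation ratio that [4] deduces from them. In the bipartite case the degree bound drops from 13 to 4. We claim no simplification for split graphs.

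In [4], the bipartite case is reduced from 1-PrExt, which asks whether a bipartite graph has a 3-coloring giving three specified nodes different colors. The difficulty thus lies in the hardness of that problem, due to Bodlaender et al. ([2]); see also Kratochvíl ([10]). The simplest earlier proof of this fact that we know is that of Campos et al. ([3], Theorem 3 and Corollary 4), who streamline [10]. They start from hypergraph 2-coloring and use thirteen nodes per triple, checked by two forcing arguments and four extension cases. Below, a triple is a single node checked by one congruence, and no second reduction is needed. Likewise, the edge case of [4] depends on a theorem of de Werra and Erschler ([6]) about extending two matchings, which we do not use.

Several ingredients are borrowed. The weights 1, 2, 4, the budget 7 and the rigid weighted cycle (there a hexagon) come from [4]. The starting problem, and the idea of a node blocked by three differently colored neighbors, are in [3]. Cycles that can shift against a neighboring cycle are familiar from hardness proofs for retraction; see Feder et al. ([7]). For edge precoloring, Fiala ([8]) uses not-all-equal constraints and Marx ([12]) uses cyclic two-state gadgets. Our contribution is the two constructions assembled from these ideas and their short verification.

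Later work of de Werra et al. ([5]) proves hardness for $P_8$-free bipartite graphs and for the edges of planar cubic bipartite graphs. We do not treat those restrictions. For approximation algorithms see [5] and Pemmaraju and Raman ([13]). Our terminology follows Berge ([1]).

## 2 General properties

Both constructions start from the following problem, which is NP-complete by a theorem of Lovász ([11]).

**Hypergraph 2-Coloring.** Given a finite set $X$ and three-element subsets $T_0,\dots,T_{m-1}$ of $X$, with $m\ge1$, is there a map $s:X\to\{-1,+1\}$ that is constant on no $T_j$?

For a graph with weights in $\{1,2,4\}$, call a map $f:V\to\{0,1,2\}$ an *admissible coloring* if adjacent nodes get different colors and $w(v)\le 2^{f(v)}$ for all $v$. Thus weight 4 requires color 2, weight 2 requires color 1 or 2, and weight 1 allows any color.

**Lemma 1.** *Let $G$ have weights in $\{1,2,4\}$, a node of weight 4, and two adjacent nodes of weight at least 2. Then $\mathrm{opt}(G)\le7$ if and only if $G$ has an admissible coloring.*

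**Proof.** An admissible coloring costs at most $1+2+4$. Conversely, in any coloring the heaviest class weighs 4 and the next weighs at least 2. If the cost is at most 7, the second class weighs exactly 2 and there is at most one further class, of weight 1. Give these classes the colors 2, 1, 0 in this order. ∎

## 3 Bipartite graphs and split graphs

### 3.1 Complexity of the bipartite case

**Proposition 1.** *$\mathrm{TSS}(G,7)$ is NP-complete for bipartite graphs $G$ with maximum degree at most 4 and weights in $\{1,2,4\}$. In particular, TSS is strongly NP-complete for bipartite graphs.*

**Proof.** Given an instance of Hypergraph 2-Coloring, build $G$ as follows.

- For each $x\in X$, take a *prism*: two cycles $(x_i)$ and $(x'_i)$, indexed by the integers modulo $6m$, together with all edges $[x_i,x'_i]$.
- For each triple $T_j=\{x,y,z\}$, listed in any order, join a new node $t_j$ to $x_{6j}$, $y_{6j+2}$ and $z_{6j+4}$.
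- Give $x'_0,x'_1,x'_2,\dots$ the weights $1,2,4,1,2,4,\dots$, and give all unprimed nodes weight 1.

The construction is polynomial. Each $x_i$ is adjacent to at most one $t_j$, so all degrees are at most 4. The graph is bipartite: one side consists of the $x_i$ with $i$ even and the $x'_i$ with $i$ odd. By Lemma 1, it suffices to determine when $G$ has an admissible coloring $f$. All congruences below are modulo 3.

*The prisms.* On a primed cycle, the nodes of weight 4 have color 2. Each node of weight 2 is adjacent to one of them, so it has color 1. Each node of weight 1 is adjacent to both kinds, so it has color 0. Hence $f(x'_i)\equiv i$, and therefore $f(x_i)\equiv i\pm1$.

Suppose that $f(x_i)\equiv i-1$ for some $i$. Then $x_{i+1}$ cannot take the color $i+2\equiv i-1$, so $f(x_{i+1})\equiv(i+1)-1$. A single minus sign thus propagates around the whole cycle. Consequently there is a sign $s(x)\in\{-1,+1\}$ such that

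$$f(x'_i)\equiv i,\qquad f(x_i)\equiv i+s(x)\qquad\text{for all } i.\tag{2}$$

Conversely, for either sign, (2) is an admissible coloring of the prism.

*The triples.* The nodes $t_j$ have weight 1 and are pairwise nonadjacent. So a coloring (2) of the prisms extends to $G$ exactly when no $t_j$ sees all three colors. For $T_j=\{x,y,z\}$, the colors seen by $t_j$ are, modulo 3,

$$s(x),\qquad 2+s(y),\qquad 1+s(z).$$

If the three signs are equal, these colors are distinct. If they are not all equal, the sum of the colors is congruent to $s(x)+s(y)+s(z)=\pm1$. The colors are then not all distinct, since $0+1+2\equiv0$.

Hence $G$ has an admissible coloring if and only if some $s$ is constant on no triple. ∎

**Example 1.** The table shows six consecutive positions of a prism.

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $w(x'_i)$ | 1 | 2 | 4 | 1 | 2 | 4 |
| $f(x'_i)$ | 0 | 1 | 2 | 0 | 1 | 2 |
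| $f(x_i)$ when $s(x)=+1$ | 1 | 2 | 0 | 1 | 2 | 0 |
| $f(x_i)$ when $s(x)=-1$ | 2 | 0 | 1 | 2 | 0 | 1 |

The node $t_0$ reads columns 0, 2 and 4 of three different prisms. With signs $(+,+,+)$ it sees $1,0,2$ and is blocked. With signs $(+,+,-)$ it sees $1,0,0$ and takes color 2.

**Corollary 1.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm approximates TSS within a ratio smaller than $8/7$, even for bipartite graphs with maximum degree at most 4 and weights in $\{1,2,4\}$.*

**Proof.** Costs are integers, so such an algorithm would return a cost of at most 7 exactly when $\mathrm{opt}(G)\le7$. ∎

**Remark 1.** If no degree bound is wanted, one may read the indices modulo 6 and let all prisms share one primed hexagon. The graph then has $6|X|+m+6$ nodes, and the argument is unchanged. Precoloring the nodes of index 0, 2, 4 on this hexagon with the colors 0, 2, 1 forces the same colors as the weights do. So the argument also reproves the theorem of [2] on 1-PrExt.

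### 3.2 Split graphs

A split graph is one whose nodes can be partitioned into a clique and a stable set. The following argument is that of [4], included for completeness.

**Proposition 2.** *TSS is strongly NP-complete for split graphs, even with only two distinct weights.*

**Proof.** Set Cover asks, for subsets $C_1,\dots,C_p$ of a finite set $U$ and an integer $r\le p$, whether at most $r$ of them cover $U$. It is NP-complete (Karp ([9])). Take a clique $\{c_1,\dots,c_p\}$ of nodes of weight $p$, and take $U$ as a stable set of nodes of weight $p+1$. Join $u$ to $c_i$ when $u\notin C_i$, and put $q=p^2+r$.

The classes meeting the clique cost at least $p^2$, and any further class would cost $p+1>r$. So a coloring of cost at most $q$ places every $u$ with some $c_i$ such that $u\in C_i$. Every such placement is a coloring, and its cost is $p^2$ plus the number of indices $i$ used. Hence $\mathrm{opt}(G)\le q$ if and only if the required cover exists. ∎

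## 4 The edge coloring case

### 4.1 Bipartite graphs of maximum degree three

For a line-graph $G=L(H)$, we place weights and colors directly on the edges of $H$.

**Proposition 3.** *$\mathrm{TSS}(L(H),7)$ is NP-complete for simple bipartite graphs $H$ with maximum degree 3 and edge weights in $\{1,2,4\}$.*

**Proof.** Given an instance of Hypergraph 2-Coloring, build $H$ as follows.

- For each $x\in X$, take a cycle $(x_i)$ indexed modulo $4m$. For every $j$, give weight 2 to both cycle edges at $x_{4j+1}$, and attach a pendant edge of weight 4 at $x_{4j+3}$.
- For each triple $T_j$, take a node $t_j$. For each $x\in T_j$, add a node $u_{x,j}$ adjacent to $x_{4j}$ and to $t_j$.
- Give all remaining edges weight 1.

The construction is polynomial, and $H$ is simple with maximum degree 3. It is bipartite: one side consists of the $u_{x,j}$ and the $x_i$ with $i$ odd. Lemma 1 applies to $L(H)$, so we look for admissible colorings of the edges.

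*The cycles.* The two cycle edges at $x_{4j+1}$ weigh 2, so their colors are 1 and 2. The pendant edge at $x_{4j+3}$ has color 2, so the cycle edges there have colors 0 and 1. Thus each of the $2m$ nodes of odd index meets a cycle edge of color 1, and these $2m$ edges form one of the two perfect matchings of the cycle. Starting from $[x_0,x_1]$, the cycle is therefore colored

$$1,2,1,0,\ 1,2,1,0,\ \dots\qquad\text{or}\qquad 2,1,0,1,\ 2,1,0,1,\ \dots$$

Both patterns are admissible, with color 2 on the pendant edges. Put $s(x)=+1$ for the first and $s(x)=-1$ for the second. The only color left at $x_{4j}$ is $1+s(x)$, so this is the color of $[x_{4j},u_{x,j}]$ whenever $x\in T_j$.

*The triples.* It remains to give the three edges at each $t_j$ distinct colors, with $[u_{x,j},t_j]$ avoiding $1+s(x)$. Different triples do not interact. If $s$ is constant on $T_j$, all three edges must avoid the same color, which is impossible. Otherwise write $T_j=\{x,y,z\}$ with $s(x)=s(y)\ne s(z)$. The colors $1+s(z)$, $1$, $1+s(x)$ on the edges from $u_{x,j}$, $u_{y,j}$, $u_{z,j}$ then meet the requirements.

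Hence an admissible coloring exists if and only if some $s$ is constant on no triple. ∎

### 4.2 Regular bipartite graphs

To obtain regular graphs we join copies of $H$, in a variant of the doubling used in [4].

**Proposition 4.** *For every fixed $k\ge3$, $\mathrm{TSS}(L(H'),8k-17)$ is NP-complete for simple $k$-regular bipartite graphs $H'$ with edge weights in $\{1,2,4,8\}$. For $k=3$, the weights $1,2,4$ suffice.*

**Proof.** Let $H$ be the graph built in Proposition 3, and let $d(v)\le3$ be the degree of $v$ in $H$. Take one weighted copy of $H$ for each $b\in\{0,1\}^k$, with nodes $(v,b)$. For each $v$ and each $r$ with $d(v)<r\le k$, join $(v,b)$ to $(v,b')$ whenever $b$ and $b'$ differ exactly in coordinate $r$. Call this edge a *link of direction $r$*, and give it weight 1 if $r\le3$ and weight 8 otherwise.

The resulting graph $H'$ is simple and $k$-regular. It is bipartite, because every edge changes either the side of $v$ in $H$ or the parity of the number of ones in $b$, but not both. We show that

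$$\mathrm{opt}(L(H))\le7\iff\mathrm{opt}(L(H'))\le 7+8(k-3)=8k-17.$$

Suppose the left side holds, and repeat one admissible coloring of $H$ on every copy. For each $v$, assign the $3-d(v)$ colors missing at $v$ bijectively to the directions $r$ with $d(v)<r\le3$, and color the links between copies of $v$ accordingly. These three classes cost at most 7. For each $r\ge4$, the links of direction $r$ form a perfect matching, which we use as one more class, of weight 8.

Conversely, a coloring of cost at most $7+8(k-3)$ has at most $k-3$ classes of weight 8. Every node meets $k-3$ edges of weight 8, and they lie in distinct classes. So there are exactly $k-3$ such classes, and each is a perfect matching made of edges of weight 8. The other classes cost at most 7 in total and cover every copy of $H$. ∎

**Corollary 2.** *Fix $k\ge3$. Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm approximates TSS within a ratio smaller than $(8k-16)/(8k-17)$ for line-graphs of simple $k$-regular bipartite graphs.*

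**Proof.** Such an algorithm would return a cost of at most $8k-17$ exactly when the optimum is at most $8k-17$. ∎

Since $8k-16\le2^k$ for every integer $k\ge3$, this contains the bound $2^k/(2^k-1)$ of [4], Proposition 18.

**Remark 2.** For $k=3$, change the weight 4 to 3. Every edge coloring of $H'$ has at least three classes, the three heaviest weighing at least 3, 2 and 1. A cost of at most 6 is therefore possible exactly when the original $H'$ has an admissible coloring. This recovers the inapproximability bound $7/6$ of [5] for the edges of cubic bipartite graphs, without planarity.
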